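\documentclass{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Optimal Almost Sure Regret of Lipschitz Bandits:\\ A Law of the Triple Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree-based Lipschitz bandit algorithms learn a partition of the arm space while they play. In this paper, we determine how slowly regret can grow with probability one. For ambient dimension $m$ and zooming dimension $d$ with $0<d<m$, the optimal almost sure rate is $T^{\frac{d+1}{d+2}}(\log\log\log T)^{\frac1{d+2}}$. It is $\sqrt{T\log\log T}$ for $d=0$, and $T^{\frac{m+1}{m+2}}$ for $d=m$. One tree-based algorithm attains all these rates without knowing $d$ or the horizon, and its cuts may be learned from data. Matching lower bounds hold for every algorithm. The same index also has an almost sure regret bound under arbitrary tree fitting rules, including randomized and non-nested ones.
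\end{abstract}

\section{Introduction}

In a stochastic Lipschitz bandit problem, an agent repeatedly picks an arm from a metric space and receives a noisy reward whose mean is Lipschitz in the arm. A system that keeps tuning its own parameters while in service is a typical example. Such a system is run once and has no fixed stopping time, so its operator cares about the regret $R_T$ along that one run, for all large $T$.

Most algorithms for this problem apply an upper confidence bound (UCB) strategy \cite{acf} to a discretization of the arm space. The discretization may be uniform \cite{k04}, or refined near good arms as in the zooming algorithm \cite{ksu} and HOO \cite{hoo}. The TreeUCB framework of Wang, Ye, Geng and Rudin \cite{wygr} lets a decision tree learn it. Their main theorem states that $R_T/T\to0$ with probability 1 if the partitions are (1) nested, (2) of cardinality $o(t^\gamma)$ with $\gamma<1$, (3) of vanishing diameter, and (4) determined by the data. It gives no rate.

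We find the optimal rate in this almost sure statement. Let $m$ be the dimension of the arm space and $d$ the zooming dimension of the mean reward. The rate is
\begin{equation}\label{eq:psi}
\psi_d(T)=\begin{cases}
\sqrt{T\log\log T}, & d=0,\\
T^{\frac{d+1}{d+2}}(\log\log\log T)^{\frac1{d+2}}, & 0<d<m,\\
T^{\frac{m+1}{m+2}}, & d=m.
\end{cases}
\end{equation}
The triple logarithm has a geometric cause. An algorithm is at risk at a scale where many regions look good but only a few are good. After such a scale the near-optimal set is small, and in finite dimension it takes many scales to become crowded again. For $0<d<m$, the $\log T$ scales met by time $T$ therefore contain only about $\log\log T$ risky episodes. The confidence parameter needs to be only the logarithm of this number.

\medskip\noindent\textbf{Relation to prior work:}
The best almost sure rate that we know how to extract from the literature under our assumptions is $T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}}$. It follows from the high-probability analysis of the zooming algorithm \cite{ksu} and the Borel--Cantelli lemma. Powers of $\log T$ also appear in \cite{hoo,hct,blin}, and in the recent dimension-adaptive and instance-dependent bounds of Feng \cite{feng} and of Potfer and Perchet \cite{pp}. For $d=m$, the logarithm can be removed \emph{in expectation} by running a minimax finite-armed policy \cite{moss} on a grid \cite{bsy}. A bound in expectation does not control $\limsup R_T/\psi_d(T)$, and the lower bounds in \cite{k04,ksu,hoo,pp} do not detect iterated logarithms. With finitely many arms, Cowan and Katehakis \cite{ck} show that almost sure regret can grow arbitrarily slowly, so no optimal rate exists there.

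Several of our ingredients are borrowed. An exploration bonus proportional to $1/n$ is used in \cite{ck,szz}. Tuning exploration by the number of competing arms goes back to MOSS \cite{moss}, with data-driven versions in \cite{lat,feng}. Splitting a region when its bonus falls to its diameter follows \cite{ksu,hct}. Our Lemma~\ref{lem:scatter} plays the role of the point scattering inequalities of \cite{wygr}, and our hard instances are random nested bumps, as in \cite{k04,ksu}.

Our contributions are the following. \textbf{1)} We give a new index for TreeUCB with an explicit almost sure bound for every tree fitting rule, so that conditions (1) and (4) are not needed (Theorem~\ref{thm:any}). \textbf{2)} For rules that split at a prescribed time into well-shaped pieces, we prove $R_T=O(\psi_d(T))$ almost surely (Theorem~\ref{thm:main}). This is our main result. \textbf{3)} We prove that no algorithm has a better rate, for any $d\in[0,m]$ (Theorem~\ref{thm:lower}).

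\section{Main results}

\subsection{The Credit TreeUCB framework}

The arm space $(\cA,\rho)$ is a compact doubling metric space of diameter at most 1. Thus there are $\beta,m\ge1$ such that
\begin{equation}\label{eq:doubling}
\text{each ball of radius $R$ is covered by at most $\beta(R/r)^m$ balls of radius $r$, for $0<r\le R$.}
\end{equation}
The mean reward $f:\cA\to[0,1]$ is 1-Lipschitz, with maximum $f^*$. In round $t$ the agent plays $a_t$ and observes $y_t\in[0,1]$, whose conditional mean given everything before it is $f(a_t)$. Bounded noise and a known Lipschitz constant $L$, as in \cite{wygr}, reduce to this case by rescaling the rewards and using the metric $\min\{1,L\rho\}$. The regret is
\[
R_T=\sum_{t=1}^T\big(f^*-f(a_t)\big).
\]

We write $\log x$ for $\ln\max\{x,e\}$, while $\log_2$ has its usual meaning. A statement holds \emph{eventually} if, with probability 1, it holds at all sufficiently large times. The letters $C,c$ denote positive deterministic constants that may change between occurrences. They depend only on $\beta,m$ and on the parameters $d,C_z$ of Section~\ref{sec:sharp}.

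A \emph{tree fitting rule} outputs, at the start of round $t$, a finite partition $\cP_t$ of $\cA$ into nonempty \emph{regions}. It may use past data and its own randomness in any measurable way. Each region $P$ carries a fixed \emph{size} $r(P)\in[\operatorname{diam}P,1]$, by default its diameter. The same set with a different size counts as a different region.

\begin{definition}[Counts]
Let $\cH_t=\bigcup_{s\le t}\cP_s$ be the set of regions created so far, and let $K_t=|\cH_t|$. The rank $i(P)\in\{1,2,\dots\}$ numbers the regions in order of first appearance. Let $P_t$ be the region selected in round $t$, and put
\[
n_t(P)=\sum_{s<t}\mathbb I[P_s=P],\qquad Y_t(P)=\sum_{s<t}y_s\,\mathbb I[P_s=P].
\]
\end{definition}

\begin{definition}[Credit and level]
For integers $k\ge0$ and $i\ge1$, let
\begin{align*}
\lambda_k(i)&=2\max\Big\{1,\ \mathbb I\big[i\le2^{mk-\sqrt k}\big]\log\log k,\ \mathbb I\big[i\le2^{\sqrt k}\big]\log k\Big\},\\
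B_k(P)&=\lambda_k(i(P))\sqrt{2^k\min\{2^k,1/r(P)\}},\qquad \Phi_t(k)=\sum_{P\in\cH_t}B_k(P).
\end{align*}
The level $k_t$ is the largest $k\ge1$ with $\Phi_t(k)\le2^{-k}t$, or $0$ if there is none. Put $\eps_t=2^{-k_t}$. The credit of $P\in\cH_t$ is
\[
b_t(P)=\max\{B_{k_s}(P):\ s\le t,\ P\in\cH_s\}.
\]
\end{definition}

In words, $B_k(P)$ is the regret we are prepared to spend on $P$ when aiming at accuracy $2^{-k}$, and $\eps_t$ is the best accuracy we can afford at time $t$. The confidence parameter $\lambda_k(i)$ is nondecreasing in $k$ and nonincreasing in $i$. The definitions give
\begin{equation}\label{eq:basic}
2\le B_k(P)\le2^{k+1}\log k,\qquad B_{k+1}(P)\ge\sqrt2\,B_k(P),\qquad k_t\le\log_2t,\qquad \Phi_t(k_t+1)>t\eps_t/2 .
\end{equation}
Our index is
\begin{equation}\label{eq:index}
U_t(P)=\frac{Y_t(P)+b_t(P)}{n_t(P)}+2r(P),\qquad\text{with $U_t(P)=\infty$ if $n_t(P)=0$.}
\end{equation}

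\begin{algorithm}[ht]
\caption{Credit TreeUCB}\label{alg}
\begin{algorithmic}[1]
\State Parameters: the exponent $m$ in \eqref{eq:doubling} and a tree fitting rule.
\For{$t=1,2,\dots$}
\State Obtain $\cP_t$ from the rule, and update the level and the credits.
\State Select $P_t\in\arg\max_{P\in\cP_t}U_t(P)$, play any $a_t\in P_t$, and observe $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:any}
For every tree fitting rule, Algorithm~\ref{alg} eventually satisfies
\[
R_T\le2\sum_{t=1}^Tr(P_t)+\sqrt{TK_T}\,\log^3T .
\]
In particular, $R_T/T\to0$ almost surely if $r(P_t)\to0$ and $K_T=o(T/\log^6T)$ almost surely.
\end{theorem}

For nested partitions with default sizes, $K_T\le2|\cP_T|-1$. So Theorem~\ref{thm:any} covers the rules of \cite[Theorem 1]{wygr}, where we read condition (3) uniformly in the arm, as its proof requires. It also covers randomized trees and trees that are refitted from scratch, for instance at geometrically spaced times.

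\begin{remark}
The index of \cite{wygr} averages all past samples that lie in a region. That region may have been chosen after seeing those samples, so their noise need not form a martingale. We use only the rounds in which the region itself was selected. The fitting rule may still use all the data.
\end{remark}

We prove Theorem~\ref{thm:any} through two claims and a lemma. Let $\xi_t=f(a_t)-y_t$. By Hoeffding's lemma, the conditional expectation of $e^{\theta\xi_t}$ is at most $e^{\theta^2/8}$. The maximal Azuma--Hoeffding inequality on dyadic blocks and the Borel--Cantelli lemma show that $M_T=\sum_{t\le T}\xi_t$ eventually satisfies
\begin{equation}\label{eq:lil}
|M_T|\le C\sqrt{T\log\log T}.
\end{equation}
Let $Z_t(P)=\sum_{s<t}\xi_s\mathbb I[P_s=P]$. If $n_t(P)\ge1$, the Lipschitz property gives, for all $x\in P$,
\begin{equation}\label{eq:sandwich}
f(x)+r(P)\ \le\ U_t(P)-\frac{b_t(P)-Z_t(P)}{n_t(P)}\ \le\ f(x)+3r(P).
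\end{equation}
The index is not always optimistic. We measure this by the \emph{deficit} $\delta_t=(f^*-U_t(P_t))_+\in[0,1]$.

\begin{claim}\label{cl:crude}
Almost surely there is a finite $\Gamma\ge2$ such that, with $L_t=\Gamma\ln(2tK_t)$, for all $t$ and $P\in\cH_t$,
\[
|Z_t(P)|\le\sqrt{L_t\,n_t(P)}\qquad\text{and}\qquad\delta_t\le L_t^2\eps_t .
\]
\end{claim}

\begin{proof}
The rank of $P_s$ is known before $y_s$. By the Azuma--Hoeffding inequality, the probability that the region of rank $i$ is selected at least $n$ times, and that its first $n$ noise terms sum to more than $\sqrt{n\ln(2in)}$ in absolute value, is at most $2(2in)^{-2}$. This is summable over $(i,n)$, which proves the first bound.

Let $P\in\cP_t$ contain a maximizer, and abbreviate $r=r(P)$, $b=b_t(P)$, $n=n_t(P)$. We may assume $n\ge1$. Since $1/b\le(\eps_t+\sqrt{\eps_tr})/2$, inequality \eqref{eq:sandwich} gives
\[
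f^*-U_t(P)\le\sqrt{\frac{L_t}n}-\frac bn-r\le\frac{L_t}{4b}-r\le\frac{L_t\eps_t}8+\frac{L_t^2\eps_t}{256}\le L_t^2\eps_t.\qedhere
\]
\end{proof}

The level can fall when new regions appear. The next lemma shows that the current level nevertheless controls the whole past.

\begin{lemma}[Credit Inequalities]\label{lem:scatter}
For $s\le T$ we have $\eps_s\le2\eps_T(T/s)^{2/3}$, and hence $\sum_{t\le T}\max_{t\le s\le T}\eps_s\le6T\eps_T$. If $k_T\ge1$, then
\[
2K_T\le\sum_{P\in\cH_T}b_T(P)\le2T\eps_T .
\]
\end{lemma}

\begin{proof}
The first inequality is trivial unless $k_s<k_T$. In that case it follows by rearranging
\[
s\eps_s/2<\Phi_s(k_s+1)\le2^{-(k_T-k_s-1)/2}\,\Phi_T(k_T)\le\sqrt{2\eps_T/\eps_s}\;T\eps_T .
\]
Write $b_T(P)=B_{\ell(P)}(P)$, where $\ell(P)$ is the highest level seen since $P$ appeared. The regions with $\ell(P)\le k_T$ contribute at most $\Phi_T(k_T)\le T\eps_T$. For $k>k_T$, the regions with $\ell(P)=k$ all lie in $\cH_s$, where $s\le T$ is the last round of level $k$. They contribute at most $\Phi_s(k)\le2^{-k}T$. Summing over $k>k_T$ gives the upper bound. The lower bound holds because every credit is at least 2.
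\end{proof}

\begin{claim}\label{cl:account}
Let $D_T=\sum_{t\le T}\max_{t\le s\le T}\delta_s$. For every $T$,
\[
R_T\le3T\eps_T+2\sum_{t\le T}r(P_t)+D_T+|M_T| .
\]
\end{claim}

\begin{proof}
We may assume $k_T\ge1$, since $R_T\le T$. Let $s\le T$ be the last round in which a given region $P$ is selected. Then $Y_s(P)+b_s(P)\ge n_s(P)(f^*-\delta_s-2r(P))$, also when $n_s(P)=0$. Hence
\[
\sum_{t\le T:\,P_t=P}(f^*-y_t)\le1+b_T(P)+n_s(P)\big(\delta_s+2r(P)\big).
\]
Sum over $P$, apply Lemma~\ref{lem:scatter}, and use $R_T=\sum_{t\le T}(f^*-y_t)-M_T$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:any}}
The bound is trivial when $K_T>T$. Otherwise $L_T=O(\log T)$, with a random constant. Claim~\ref{cl:crude} and Lemma~\ref{lem:scatter} give $D_T\le6L_T^2T\eps_T$. By \eqref{eq:basic},
\[
(T\eps_T)^2\le8TK_T\log(k_T+1)\le CTK_T\log\log T .
\]
By \eqref{eq:lil}, the terms of Claim~\ref{cl:account} other than $2\sum r(P_t)$ total $O\big(\sqrt{TK_T\log\log T}\,\log^2T\big)$. \qed

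\subsection{Optimal almost sure regret for regular rules}\label{sec:sharp}

Let $S(r)=\{x:f^*-f(x)\le r\}$. For an integer $h\ge0$, let $N(h)$ be the least number of balls of radius $2^{-h}$ that cover $S(2^{-h})$, and let $\bar N(k)=\max_{h\le k}N(h)$. We say that $f$ has \emph{zooming dimension at most $d$}, with constant $C_z$, if
\begin{equation}\label{eq:zoom}
N(h)\le C_z2^{dh}\qquad\text{for all }h\ge0.
\end{equation}
As in \cite{hoo,blin}, this condition concerns the whole near-optimal set; the definition in \cite{ksu} counts only $S(r)\setminus S(r/2)$. Every $f$ satisfies \eqref{eq:zoom} with $d=m$ and $C_z=\beta$.

\begin{definition}[Regular rule]
A regular rule starts from $\cP_1=\{\cA\}$ with size 1, and satisfies the following. A region of size $2^{-h}$ is said to have depth $h$.
\begin{itemize}
\item[(R1)] After round $t$, the region $P=P_t$ is split if and only if $r(P)>\eps_t$ and $r(P)\,n_{t+1}(P)\ge b_t(P)$. It is then replaced by one or more children of size $r(P)/2$ that partition it. No other region changes.
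\item[(R2)] Each ball of radius $2^{-h}$ meets at most $\beta$ of the depth-$h$ regions ever created.
\end{itemize}
\end{definition}

The cuts can be learned. On $[0,1]^m$ with the sup norm, any data-dependent cuts are allowed that give depth-$h$ boxes side lengths in $[2^{-h}/8,2^{-h}]$. Then (R2) holds, for a large enough $\beta$, by comparing volumes. Regular rules also exist on every $\cA$. Indeed, by \cite[Theorem 2.1]{krs}, a doubling space has nested Borel partitions whose $k$-th generation sets contain an open ball of radius $4^{-k}/6$ and lie in a ball of radius $\frac43 4^{-k}$.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with any regular rule. If $f$ satisfies \eqref{eq:zoom} for some $d\in[0,m]$, then
\[
\limsup_{T\to\infty}\frac{R_T}{\psi_d(T)}\le C\qquad\text{with probability }1,
\]
where $\psi_d$ is given by \eqref{eq:psi} and $C$ depends only on $\beta,m,d,C_z$.
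\end{theorem}

We first bound the tree up to powers of $\log T$ (Lemma~\ref{lem:rough}). We then bound $T\eps_T$ in terms of a small multiple of past regret (Lemma~\ref{lem:self}). Finally we bound the deficit (Lemmas~\ref{lem:witness} and~\ref{lem:deficit}), which is where the three regimes arise.

Let $\mu(k)$ be $\log k$ if $d=0$, $\log\log k$ if $0<d<m$, and $1$ if $d=m$. Put
\[
\eta_t=\frac{\psi_d(t)}t=\Big(\frac{\mu(\log t)}t\Big)^{\frac1{d+2}},\qquad W(k)=\mu(k)2^{(d+1)k},\qquad X_t=\frac{t\eps_t}{W(k_t)} .
\]

We record two consequences of regularity. First, by \eqref{eq:doubling} and (R2), a ball of radius $R\ge2^{-h}$ meets at most $\beta^2(R2^h)^m$ regions of depth $h$. So a split region $Q$ has at most $C$ children, and their values of $B_k$ sum to at most $CB_k(Q)$. For $A\ge1$, let $g_A(h)$ be the number of depth-$h$ regions ever created that meet $S(A2^{-h})$. Covering this set at the scale $\max\{0,h-\lceil\log_2A\rceil\}$, or covering all of $\cA$, gives
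\begin{equation}\label{eq:g}
g_A(h)\le C\min\{A^m\bar N(h),\ 2^{mh}\}.
\end{equation}

Second, $\sum_{t\le T}r(P_t)\le9T\eps_T$. This is trivial if $k_T=0$, and otherwise we use Lemma~\ref{lem:scatter}. Rounds with $r(P_t)\le\eps_t$ contribute at most $6T\eps_T$. Rounds ending in a split contribute at most $K_T$. By (R1), the remaining rounds that select a given $P$ contribute at most $b_T(P)$. Claim~\ref{cl:account} thus becomes
\begin{equation}\label{eq:regular}
R_T\le21\,T\eps_T+D_T+|M_T| .
\end{equation}

\subsubsection{The size of the tree}

Given $T$, let $k=k_T+1$, and let $\cQ_T$ be the set of regions split after a round $u<T$ with $k_u\le k$. By (R1), they have depth less than $k$. We claim that
\begin{equation}\label{eq:star}
T\eps_T\le C2^k\log k+C\sum_{Q\in\cQ_T}B_k(Q).
\end{equation}
Let $s<T$ be the last round with $k_s>k$. Then $\Phi_s(k)\le\Phi_s(k_s)\le2^{-k}T/2$, whereas $\Phi_T(k)>2^{-k}T$. Each region of $\cH_T\setminus\cH_s$ is a child of $P_s$ or of a member of $\cQ_T$, which gives \eqref{eq:star}. If there is no such $s$, every region of $\cH_T$ except the root is a child of a member of $\cQ_T$, and \eqref{eq:star} again follows.

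\begin{lemma}\label{lem:rough}
Eventually, $K_T\le T^{\frac d{d+2}}\log^CT$ and $T\le4^{k_T}\bar N(k_T)\log^CT$.
\end{lemma}

\begin{proof}
Suppose $P$, of size $r$, is split after round $t\le T$. Then $\eps_t<r$, so $b_t(P)\ge2/r$ and $n_t(P)+1\ge b_t(P)/r\ge2$. Hence $n_t(P)\ge b_t(P)/(2r)\ge r^{-2}$. By \eqref{eq:sandwich} and Claim~\ref{cl:crude}, every $x\in P$ satisfies
\[
f^*-f(x)\le\delta_t+3r+2r+r\sqrt{L_t}\le7L_T^2r .
\]
Since $K_T\le CT$, eventually $7L_T^2\le\log^3T$. By \eqref{eq:g}, at most $\bar N(h)\log^CT$ regions of depth $h$ are split by time $T$. Inserting this into \eqref{eq:star} proves the second bound. At most $T4^{-h}$ regions of depth $h$ are split by time $T$, since each was selected at least $4^h$ times. So $K_T\le1+C\sum_h\min\{2^{dh}\log^CT,\,T4^{-h}\}$, which proves the first bound.
\end{proof}

By Lemma~\ref{lem:rough} and \eqref{eq:zoom}, eventually
\begin{gather}
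k_t\ge\frac{\log_2t}{d+2}-C\log\log t,\label{eq:level}\\
\lambda_k(K_t)\ge2\mu(k)\quad\text{for all }k\ge\frac{\log_2t}{d+2}-(\log\log t)^2 .\label{eq:rank}
\end{gather}
For \eqref{eq:rank}, note that such $k$ satisfy $K_t\le k^C\le2^{\sqrt k}$ if $d=0$, and $K_t\le2^{dk+o(k)}\le2^{mk-\sqrt k}$ if $0<d<m$. Since $k_t$ is of order $\log t$, we also have, eventually and up to constant factors,
\begin{equation}\label{eq:convert}
\psi_d(t)\asymp W(k_t)\,X_t^{\frac{d+1}{d+2}},\qquad t\eps_t\asymp\psi_d(t)\,X_t^{\frac1{d+2}} .
\end{equation}

\begin{lemma}[Self-Bounding Inequality]\label{lem:self}
Let $e_k=1$ if $d=0$, and $e_k=1/k$ otherwise. Almost surely, for every $t_0$, all sufficiently large $T$ satisfy the following with $k=k_T+1$, simultaneously for all $A\ge1$:
\[
X_T\le C\Big(e_k+2^{-dk}\sum_{h<k}2^{\frac{h-k}2}g_A(h)+\frac1A\max_{t_0\le u<T}\frac{R_u}{W(k_u)}\Big).
\]
\end{lemma}

\begin{proof}
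Increase $t_0$ so that $\lambda_{k_u}(K_u)\ge2\mu(k_u)$ for $u\ge t_0$, using \eqref{eq:level} and \eqref{eq:rank}. We bound the right side of \eqref{eq:star} and divide by $W(k)\asymp W(k_T)$.

Three contributions are at most $Ce_kW(k)$ for large $T$. The first is the term $2^k\log k$. The second comes from the finitely many regions split before $t_0$, each with $B_k=O(2^{k/2}\log k)$. The third comes from the regions with $\lambda_k(i(Q))>2\mu(k)$. There are none if $d=0$, at most $2^{\sqrt k}$ if $0<d<m$, and at most $2^{mk-\sqrt k}$ if $d=m$, and each has $B_k\le2^{k+1}\log k$.

Every other $Q\in\cQ_T$, of depth $h$, has $B_k(Q)\le2\mu(k)2^{(k+h)/2}$. Those that meet $S(A2^{-h})$ give the middle term.

Suppose that such a $Q$ misses $S(A2^{-h})$ and is split after a round $u\ge t_0$ of level $j\le k$. Then $b_u(Q)\ge2\mu(j)2^{(j+h)/2}$, so
\[
B_k(Q)\le\frac{\mu(k)}{\mu(j)}2^{\frac{k-j}2}\,b_u(Q).
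\]
By (R1), the rounds that selected $Q$ incurred regret at least $A\,b_u(Q)$. Different regions use different rounds. So for fixed $j$ the values $b_u(Q)$ sum to at most $R_{u_j}/A$, where $u_j$ is the last round of level $j$ in $[t_0,T)$. After division by $W(k)$, level $j$ contributes at most
\[
2^{-(d+\frac12)(k-j)}\,\frac{R_{u_j}}{A\,W(j)} .
\]
Summing over $j\le k$ gives the last term.
\end{proof}

\subsubsection{Bottlenecks and the deficit}

\begin{definition}[Bottleneck]
An integer $k\ge1$ is a bottleneck if $S(2^{-k})$ does not contain $k$ points at pairwise distances greater than $k2^{-k}$.
\end{definition}

This is a deterministic property of $f$. At a bottleneck, $k$ balls of radius $k2^{-k}$ cover $S(2^{-k})$. Hence for $h\ge k$,
\begin{equation}\label{eq:neck}
N(h)\le Ck^{m+1}2^{m(h-k)},\qquad g_A(h)\le Ck^{m+1}2^{m(h-k)}\quad\text{if }A\le2^{h-k}.
\end{equation}
For $k\ge1$, $\alpha\ge1$ and $\lambda\ge2$, define the event
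\[
F(k,\alpha,\lambda)=\big\{\exists t:\ k_t\ge k,\ \lambda_k(K_t)\ge\lambda,\ \delta_t>2\alpha2^{-k}\big\}.
\]
It shrinks as $\alpha$ or $\lambda$ grows. For $\lambda=2$ the middle condition always holds.

\begin{lemma}\label{lem:witness}
(i) $\PP(F(k,\alpha,\lambda))\le Ce^{-c\lambda\sqrt\alpha}$.\\
(ii) There is a constant $\alpha_0$ such that, almost surely, $F(k,\alpha_0,2)$ occurs for only finitely many $k$ that are not bottlenecks.
\end{lemma}

\begin{proof}
We start with a lower bound on credits. A region of depth $h\ge1$ is created after a round $u$ with $k_u\ge h$. One split multiplies each $\Phi_u(j)$ by at most $C$. So $\Phi_{u+1}(j)\le C2^{-k_u}u\le2^{-j}(u+1)$ for $j\le k_u-\log_2C$, and thus $k_{u+1}\ge h-C$. If $k_t\ge k$, every $P\in\cP_t$ of depth $h$ therefore has $b_t(P)=B_\ell(P)$ with $\ell\ge\max\{k,h-C\}$. If also $\lambda_k(K_t)\ge\lambda$, we get
\[
b_t(P)\ge v_h:=c\lambda2^{(k+h)/2}.
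\]

Let $z_h=2^{-h}+\alpha2^{-k}$ and $p_h=e^{-8z_hv_h}$. For each $x\in\cA$ and $h\ge0$, at most one region $P$ of depth $h$ containing $x$ is ever created. Put
\[
G_t(x,h)=\exp\big(8z_h\,[Z_t(P)-z_hn_t(P)]\big),
\]
with $G_t(x,h)=1$ until $P$ exists. By Hoeffding's lemma this is a nonnegative supermartingale starting at 1.

Suppose time $t$ realizes $F(k,\alpha,\lambda)$. Take any $x\in S(2^{-k})$, and let $P\in\cP_t$, of depth $h$, contain it. Then $U_t(P)<f(x)-\alpha2^{-k}$. By \eqref{eq:sandwich}, $Z_t(P)>v_h+z_hn_t(P)$, that is,
\begin{equation}\label{eq:fail}
G_t(x,h)>1/p_h .
\end{equation}
For fixed $x$ and $h$, Ville's maximal inequality bounds the probability that \eqref{eq:fail} ever holds by $p_h$. Now $z_hv_h=c\lambda\sqrt\alpha\,(q_h+1/q_h)$, where $q_h=\sqrt\alpha\,2^{(h-k)/2}$ is a geometric sequence. So
\[
\sum_hp_h\le2\sum_{j\ge0}\exp\big(-c\lambda\sqrt\alpha\,2^{j/2}\big)\le Ce^{-c\lambda\sqrt\alpha}.
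\]
Taking $x$ to be a maximizer proves (i).

For (ii), take $\lambda=2$ and choose $\alpha_0$ so that $\sum_hp_h\le1/2$. Fix $x_1,\dots,x_k\in S(2^{-k})$ at pairwise distances greater than $k2^{-k}$. On $F(k,\alpha_0,2)$ there are depths $h_1,\dots,h_k$ such that \eqref{eq:fail} holds for all pairs $(x_j,h_j)$ at a common time.

At most $k$ depths $h$ satisfy $2^{-h}>k2^{-k}$, and each has $p_h\le e^{-c\sqrt k}$. So the probability that \eqref{eq:fail} holds for some $x_j$ at such a depth is at most $k^2e^{-c\sqrt k}$. Now fix a tuple with $2^{-h_j}\le k2^{-k}$ for all $j$. A region of such a depth contains at most one of the points. Hence at most one factor of $\prod_jG_t(x_j,h_j)$ changes in each round, and which one is known before the reward. The product is thus a supermartingale, and it exceeds $\prod_j1/p_{h_j}$ with probability at most $\prod_jp_{h_j}$. Summing over tuples gives
\[
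\PP(F(k,\alpha_0,2))\le k^2e^{-c\sqrt k}+2^{-k}.
\]
The Borel--Cantelli lemma proves (ii).
\end{proof}

\begin{lemma}\label{lem:deficit}
Eventually, $\delta_t\le C(\eps_t+\eta_t)$.
\end{lemma}

\begin{proof}
Throughout, $\alpha\ge\alpha_0$ is a sufficiently large constant.

\medskip\noindent\emph{Case $d=0$.} By Lemma~\ref{lem:witness}(i), $\PP(F(k,\alpha,2\log k))\le Ck^{-2}$, so only finitely many of these events occur. Taking $k=k_t$ and using \eqref{eq:level} and \eqref{eq:rank} gives $\delta_t\le2\alpha\eps_t$ eventually.

\medskip\noindent\emph{Case $0<d<m$.} Call $k$ \emph{crowded} if $\bar N(k)\ge2^{dk-\log^2k}$. We first show that $[2^j,2^{j+1})$ contains $O(j^2)$ crowded bottlenecks. Let $k<k'$ be two of them, with $j$ large. Some $h\le k'$ has $N(h)\ge2^{dk'-Cj^2}$, and \eqref{eq:zoom} forces $h\ge k'-Cj^2$. If $h\le k$, then $k'-k\le Cj^2$. If $h>k$, then \eqref{eq:neck} gives $m(k'-k)\ge dk'-Cj^2$, so $k'-k\ge c2^j$. Cutting the block into $O(1)$ intervals shorter than $c2^j$ proves the count.

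Let $F_k=F(k,\alpha,2\log\log k)$. By Lemma~\ref{lem:witness}(i), $\PP(F_k)\le C(\log k)^{-4}$, which is summable over crowded bottlenecks by the count above. Together with Lemma~\ref{lem:witness}(ii), this shows that almost surely, for large $k$, the event $F_k$ can occur only if $k$ is a bottleneck that is not crowded.

For large $t$, let $\kappa=\lfloor\log_2(1/\eta_t)\rfloor$ and $k=\min\{\kappa,k_t\}$. By \eqref{eq:level}, $k\asymp\log t$, $\kappa\le k+C\log k$, and \eqref{eq:rank} applies to $k$. If $F_k$ does not occur, then $\delta_t\le2\alpha2^{-k}\le C(\eps_t+\eta_t)$.

Otherwise $k$ is a bottleneck that is not crowded. Let $k'=\kappa+\lceil3\log_2\log t\rceil\le k+C\log k$. By \eqref{eq:neck}, $\bar N(k')\le2^{dk-\log^2k}+k^C$. Since $2^{(d+2)k}\le t$, we get for large $t$
\[
4^{k'}\bar N(k')\log^Ct\le k^C\,2^{(d+2)k-\log^2k}<t .
\]
Lemma~\ref{lem:rough} then forces $k_t>k'$. By Claim~\ref{cl:crude}, eventually $\delta_t\le L_t^22^{-k'}\le2L_t^2\eta_t/\log^3t\le\eta_t$.

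\medskip\noindent\emph{Case $d=m$.} Letting $A\to\infty$ in Lemma~\ref{lem:self} and using \eqref{eq:g} shows that eventually
\begin{equation}\label{eq:Xm}
X_t=t\,2^{-(m+2)k_t}\le C .
\end{equation}
So eventually $k_t\ge\kappa(t):=\lfloor\frac{\log_2t}{m+2}\rfloor-C_0$, for an integer constant $C_0\ge0$. For large $t$ such that $\kappa(t)$ is not a bottleneck, Lemma~\ref{lem:witness}(ii) gives $\delta_t\le C\eta_t$. We may thus assume that there are infinitely many bottlenecks $\kappa_1<\kappa_2<\cdots$. Let $\omega_j=\lceil2\log_2\log j\rceil$. By Lemma~\ref{lem:witness}(i), the events
\[
F'_j=F(\kappa_j,\alpha2^{\omega_j},2),\qquad F''_j=F(\kappa_j+\omega_j,\alpha2^{\omega_j},2)
\]
have probability at most $Cj^{-2}$, so only finitely many occur.

Let $J(t)$ be the number of bottlenecks up to $\kappa(t)$. The absence of the events $F'_j$ gives $\delta_t\le C\eta_t\log^2J(t)$ eventually. By \eqref{eq:lil}, \eqref{eq:regular}, \eqref{eq:convert} and \eqref{eq:Xm}, there is a random $t_0$ such that
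\[
R_u\le C\psi_m(u)\log^2J(u)\le CW(k_u)\log^2J(u)\qquad\text{for }u\ge t_0 .
\]

Now let $T$ be large with $\kappa(T)=\kappa_j$, and apply Lemma~\ref{lem:self} with $A=j$ and $k=k_T+1>\kappa_j\ge j$. Its first term is at most $1/j$, and its last is at most $C\log^2j/j$. For the middle term, let $q=\kappa_{\lceil j/2\rceil}$, so that $j/2\le q\le k-j/2$. For $h\ge q+\log_2j$, inequality \eqref{eq:neck} at the bottleneck $q$ gives $g_j(h)\le C2^{mh}/j$. By \eqref{eq:g}, the smaller depths contribute at most $C(j2^{-j/2})^{m+1/2}\le C/j$. Therefore
\[
2^{(m+2)(\kappa_j-k_T)}\le X_T\le C\log^2j/j .
\]
For large $j$ this forces $k_T\ge\kappa_j+\omega_j$. Since $F''_j$ does not occur, $\delta_T\le2\alpha2^{-\kappa_j}\le C\eta_T$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
For $s\le T$ we have $\eta_s\le\eta_T(T/s)^{1/2}$. So Lemmas~\ref{lem:scatter} and~\ref{lem:deficit} give $D_T\le C(T\eps_T+\psi_d(T))$ eventually; the rounds before Lemma~\ref{lem:deficit} applies add only a finite amount. By \eqref{eq:lil} and \eqref{eq:regular}, eventually
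\begin{equation}\label{eq:final}
R_T\le C\big(T\eps_T+\psi_d(T)\big).
\end{equation}
With \eqref{eq:convert}, this gives $R_u\le C(1+X_u)W(k_u)$ for $u\ge t_0$, whenever $t_0$ is large enough. By Lemma~\ref{lem:self}, \eqref{eq:zoom} and \eqref{eq:g}, all large $T$ satisfy
\[
X_T\le CA^m+\frac CA\max_{t_0\le u<T}X_u ,
\]
where $C$ does not depend on $A$ or $t_0$. Fix a constant $A$ with $C/A\le1/2$. Induction on $T$ shows that $(X_T)$ is bounded. Letting $T\to\infty$ and then $t_0\to\infty$ gives $\limsup X_T\le CA^m+\frac12\limsup X_T$, so $\limsup X_T\le2CA^m$. By \eqref{eq:convert}, eventually $T\eps_T\le C\psi_d(T)$, and \eqref{eq:final} completes the proof. \qed

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
Let $\cA=[0,1]^m$ with the sup norm, and let the rewards be Bernoulli. Fix any algorithm, which may be randomized and may know $d$.\\
(a) For each $0\le d<m$ there is a 1-Lipschitz $f$, satisfying \eqref{eq:zoom} with $C_z=32^m$, for which $\limsup_TR_T/\psi_d(T)\ge c$ with probability 1. Here $c>0$ depends only on $m$ and $d$.\\
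(b) For each positive sequence $\phi(T)=o(\psi_m(T))$ there is a 1-Lipschitz $f$ for which $\limsup_TR_T/\phi(T)=\infty$ with probability 1.
\end{theorem}

We draw $f$ at random. Take $s_0=1$ and side lengths $s_j\le s_{j-1}/8$, to be specified. Let $Q_0=\cA$. The cube of side $s_{j-1}/2$ concentric with $Q_{j-1}$ contains
\[
\nu_j=\lfloor s_{j-1}/(2s_j)\rfloor^m\ge\max\big\{4,\ (s_{j-1}/(4s_j))^m\big\}
\]
disjoint open cubes of side $s_j$. Let $Q_j$ be one of these candidates, chosen uniformly. Define
\[
f_j(x)=\frac14+\sum_{l=1}^j\min\Big\{\frac{s_l}4,\ \operatorname{dist}(x,\cA\setminus Q_l)\Big\},\qquad f=\lim_jf_j .
\]
The $l$-th summand vanishes outside $Q_l$ and is constant on the concentric cube of side $s_l/2$, which contains $Q_{l+1}$. So the summands vary on disjoint shells, and $f$ is 1-Lipschitz. Moreover,
\begin{equation}\label{eq:bump}
\tfrac14\le f\le\tfrac12,\qquad0\le f-f_{j-1}\le\tfrac27s_j\,\mathbb I_{Q_j},\qquad f^*-f\ge s_j/4\ \text{ outside }Q_j .
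\end{equation}
Put $n_j=2\lceil\log j/(4s_j^2)\rceil$ and $T_j=\nu_jn_j/2\ge2n_j$. Let $E_j$ be the event that at most $n_j$ of the first $T_j$ arms lie in $Q_j$. By \eqref{eq:bump},
\begin{equation}\label{eq:loss}
R_{T_j}\ge T_js_j/8\qquad\text{on }E_j .
\end{equation}
Let $\PP$ be the joint law of the cubes and the play.

\begin{claim}\label{cl:io}
If $(T_j)$ is increasing and $s_{i^2}^2T_{(i-1)^2}\to0$, then $\PP$-almost surely infinitely many $E_j$ occur.
\end{claim}

\begin{proof}
Fix $i_0\ge2$. For $i\ge i_0$, let $V_i$ be the event that no $E_{l^2}$ with $i_0\le l<i$ occurs. It suffices to show $\PP(V_i)\to0$. Suppose instead that $\PP(V_i)\ge p>0$ for all $i$.

Let $j=i^2$, and let $\PP'$ be the law under which the cubes are drawn as before but the rewards have mean $f_{j-1}$. By \eqref{eq:bump}, the $\chi^2$-divergence of one reward under $\PP'$ from the same reward under $\PP$ is
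\[
\frac{(f-f_{j-1})^2}{f(1-f)}(a_t)\le s_j^2\,\mathbb I[a_t\in Q_j].
\]
The event $V_i$ depends only on $Q_1,\dots,Q_{j-1}$ and the first $T_{(i-1)^2}$ rounds. The Kullback--Leibler divergence is at most the $\chi^2$-divergence. So the chain rule and Pinsker's inequality give $|\PP'(V_i)-\PP(V_i)|^2\le s_j^2T_{(i-1)^2}\to0$. Hence $\PP'(V_i)\ge p/2$ for large $i$.

Under $\PP'$, the cube $Q_j$ is uniform among its candidates given $Q_1,\dots,Q_{j-1}$ and the entire play. At most half of the candidates receive more than $n_j$ of the first $T_j$ arms. So $\PP'(V_i\cap E_j)\ge p/4$.

Let $\Lambda_t$ be the likelihood ratio of $\PP'$ to $\PP$ after $t$ rounds, given the cubes. By the $\chi^2$ bound, $\Lambda_t^2\exp(-s_j^2\sum_{u\le t}\mathbb I[a_u\in Q_j])$ is a $\PP$-supermartingale. Thus $\mathbb E[\Lambda_{T_j}^2\mathbb I_{E_j}]\le\exp(s_j^2n_j)\le e\,i$. By the Cauchy--Schwarz inequality,
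\[
p^2/16\le\PP'(V_i\cap E_j)^2\le e\,i\;\PP(V_i\cap E_j).
\]
So $\sum_i\PP(V_i\cap E_{i^2})=\infty$. These events are disjoint, a contradiction.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}
By Fubini's theorem, whenever Claim~\ref{cl:io} applies, there is a fixed $f$ for which infinitely many $E_j$ occur with probability 1. It remains to choose the side lengths.

(a) Let $\theta=m/(m-d)$ and $s_j=s_{j-1}^\theta/8$, so that $s_{j-1}^m=(8s_j)^{m-d}$. If $s_j/4\le r<s_{j-1}/4$, then $S(r)\subset Q_{j-1}$ by \eqref{eq:bump}. This cube is covered by at most $(s_{j-1}/r)^m\le32^mr^{-d}$ balls of radius $r$. For $r\ge1/4$, $2^m$ balls cover $\cA$. So \eqref{eq:zoom} holds.

The sequence $T_j$ is increasing, and $T_j\asymp s_j^{-(d+2)}\log j$. If $d=0$, then $s_j=8^{-j}$. If $d>0$, then $\ln(1/s_j)\asymp\theta^j$ with $\theta>1$. In both cases $s_{i^2}^2T_{(i-1)^2}\to0$. Also $\log T_j\le Cj$ in the first case and $\log\log T_j\le Cj$ in the second, so $\mu(\log T_j)\le C\log j$. On $E_j$, inequality \eqref{eq:loss} gives
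\[
R_{T_j}\ge c\,T_j^{\frac{d+1}{d+2}}(\log j)^{\frac1{d+2}}\ge c\,\psi_d(T_j).
\]

(b) For any side lengths, $T_j\ge c\,s_{j-1}^ms_j^{-(m+2)}$. So \eqref{eq:loss} gives $R_{T_j}\ge c\,s_{j-1}^{m/(m+2)}\psi_m(T_j)$ on $E_j$. Given $s_{j-1}$, we have $T_j\to\infty$ as $s_j\to0$. With $T_0=0$, choose $s_j$ so small that this lower bound exceeds $j\,\phi(T_j)$, that $T_j>T_{j-1}$, and that $s_j^2T_{j-1}\le1/j$. Then Claim~\ref{cl:io} applies. \qed

\section{Conclusion}

We have sharpened the almost sure no-regret guarantee for tree-based Lipschitz bandits to the optimal rate, for every zooming dimension between $0$ and the ambient dimension. The improvement requires a new index. That index has an explicit regret bound under any tree fitting rule, and it attains the optimal rate under any regular rule. The results are asymptotic, and we make no claim about performance at small horizons. The leading constants, and the optimal almost sure rate for the contextual problem, remain open.

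\end{document}
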